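# The Optimal Privacy–Utility Trade-off for Ranking Recovery

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the *private ranking recovery problem* of Jeong, Dytso and Cardone, in which a collector must sort $n$ real values after seeing only a randomized version of them. Their work gives the low-noise error probability of three noise families. We determine the smallest error probability over all mechanisms that randomize the entries independently and over all decoders. For i.i.d. continuous data and $(\alpha,\epsilon)$-Rényi differential privacy of any order $\alpha\in[1,\infty]$, it is
$$(1+o(1))\left(1-\exp\left(-\kappa_\alpha n^{3/2}e^{-\epsilon/2}\right)\right)$$
as $n\to\infty$, uniformly in $\epsilon$. The constant is explicit: for instance, $\kappa_1=2/e$, $\kappa_2=\pi/4$ and $\kappa_\infty=\sqrt{2/3}$. The converse rests on a sharp inequality between Rényi divergence and the error of comparing two values. We also find the optimal small-error trade-off for additive noise with arbitrarily dependent entries when the decoder sorts the noisy vector. For uniform data, this error is larger by a factor of $\sqrt2$.

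## 1 Introduction

Many decisions depend on confidential numbers only through their *ranking*. Bids, test scores and medical priorities are examples. If the owners of these numbers randomize them before release, the ranking can fail in two ways. Two nearby values may be exchanged, or a single value may be reported far from where it belongs. Differential privacy (DP) ties these failures together, because a mechanism that is usually very precise must occasionally be very wrong.

Jeong et al. (2022) formulated this problem and evaluated several standard mechanisms. An analysis of particular mechanisms does not show how much of the error is unavoidable. This leads to the question studied here: *At a given privacy level, what is the smallest probability of recovering the wrong ranking, and which mechanism and decoder attain it?*

### 1.1 Related Work

Jeong et al. (2022) proved that sorting the noisy vector, called the *linear decoder*, is optimal for exchangeable data and $\ell_p$-spherically non-increasing noise with $p\ge1$. They also expanded its error probability in the noise level for fixed $n$, extending the Gaussian analysis of Jeong et al. (2021). This gave the first three rows of Table 1. If the shape of the generalized normal noise is tuned as in their Appendix L, Stirling's formula turns their bound on the leading term into $O(n^2e^{-\epsilon/(3\sqrt3)})$. The staircase noise of Geng & Viswanath (2012) and a union bound give $O(n^2e^{-\epsilon/2})$. We know of no earlier matching converse for this problem.

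Aldà & Simon (2017) proved that the exponential mechanism is worst-case optimal for releasing a sorting permutation. That mechanism needs a trusted party who sees all the data. Private rank aggregation (Alabi et al., 2022) and private inference from pairwise comparisons (Xia & Gu, 2026) protect opinions about the items, rather than the values being sorted.

Several of our ingredients have antecedents. For $\alpha=\infty$, our mechanisms are variants of the staircase mechanism and of the square wave mechanism of Li et al. (2020), with a width that depends on $n$. For general $\alpha$, the central part of our noise maximizes Rényi entropy for a given Gini mean difference. Problems of this type were solved by Hosking (2007) and Grechuk et al. (2009). For $\alpha=1$ and comparisons based on a real score, the variational problem behind Theorem 3.1 is that of the Mallows model and the Frank copula (Starr, 2009; Sukeda & Sei, 2024). We need all orders $\alpha$ and comparison rules that may be intransitive. To handle the latter, we use the counting argument behind Landau's (1953) condition on tournament scores.

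### 1.2 Contributions and Paper Organization

First, in Section 2, we pose ranking recovery as a joint optimization over mechanisms and decoders.

Second, in Section 3, we prove a sharp lower bound on the error of comparing two values observed through any channel. We also construct two noise distributions and bound their error probabilities.

Third, in Section 4.1, we prove our main result, Theorem 4.1. It gives the optimal trade-off over all local mechanisms, which need not be additive and may differ between users. It covers both vanishing and constant error probabilities. The converse is the main part of the work.

Finally, in Section 4.2, we optimize the trade-off of Jeong et al. (2022) within their own model of additive noise and linear decoding. Here the noise may have any joint distribution.

**Table 1:** Leading term of the error probability for i.i.d. uniform data. The first three rows are low-noise expansions for fixed $n$ from Jeong et al. (2022). The last two hold as $n\to\infty$ and have matching converses.

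| Mechanism | Decoder | Trade-off |
|---|---|---|
| Gaussian | linear | $n(n-1)\sqrt{\alpha/(2\pi\epsilon)}$ |
| Laplace | linear | $3n(n-1)/(4\epsilon)$ |
| Generalized normal, $p\le1$ | linear | $\propto n(n-1)\,\epsilon^{-1/p}$ |
| Best additive (Theorem 4.7) | linear | $\sqrt2\,\kappa_\alpha n^{3/2}e^{-\epsilon/2}$ |
| Best local (Theorem 4.1) | best | $1-\exp(-\kappa_\alpha n^{3/2}e^{-\epsilon/2})$ |

### 1.3 Notation

Vectors are in boldface, and $\pi_{\mathbf x}$ is the permutation that sorts $\mathbf x$. We write $\mathrm{Leb}$ for Lebesgue measure, $h$ for binary entropy in nats, and $\mathbb E[A;G]$ for $\mathbb E[A\mathbb 1_G]$. The variable $U$ is uniform on $[0,1]$.

For a random variable $A\ge0$, let $M_s(A)=(\mathbb EA^s)^{1/s}$, with $M_0(A)=e^{\mathbb E\ln A}$ and $M_\infty(A)=\operatorname{ess\,sup}A$. This is non-decreasing in $s$. For a probability measure $P$ and a measure $Q$, the Rényi divergence is
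$$D_\alpha(P\|Q)=\ln M_{\alpha-1}(dP/dQ),$$
with the mean taken under $P$. It is infinite unless $P\ll Q$. If $Q'\ge aQ$ on a set of full $P$-measure, then
$$D_\alpha(P\|Q')\le D_\alpha(P\|Q)-\ln a.\tag{1}$$
For probability measures, $D_\alpha$ satisfies the data processing inequality and is quasi-convex (van Erven & Harremoës, 2014).

## 2 Problem Formulation

User $i$ holds $X_i\in[0,\ell]$, for $i=1,\dots,n$. Unless stated otherwise, the $X_i$ are i.i.d. with a continuous distribution function $F$. A mechanism $\mathcal K$ is a Markov kernel that maps $\mathbf X$ to an observation $\mathbf Y$, and a decoder $\phi$ maps $\mathbf Y$ to a permutation.

**Utility Function.** The error probability is $P_e(\phi,\mathcal K)=\Pr(\phi(\mathbf Y)\ne\pi_{\mathbf X})$. When $\mathbf Y\in\mathbb R^n$, the linear decoder is $\phi_{\rm lin}(\mathbf y)=\pi_{\mathbf y}$.

**Privacy Metric.** We use Rényi DP (Mironov, 2017). The case $\alpha=\infty$ is $\epsilon$-DP, and $\alpha=1$ is Kullback–Leibler DP.

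**Definition 2.1.** A mechanism is $(\alpha,\epsilon)$-RDP if $D_\alpha(\mathcal K(\mathbf x)\|\mathcal K(\mathbf x'))\le\epsilon$ whenever $\mathbf x,\mathbf x'\in[0,\ell]^n$ differ in at most one entry.

**Definition 2.2.** A mechanism is *local* if $\mathbf Y=(Y_1,\dots,Y_n)$, where the $Y_i\sim K_i(X_i)$ are drawn independently from arbitrary kernels $K_i$. It is *additive* if $\mathbf Y=\mathbf X+\mathbf N$ for a random vector $\mathbf N$ independent of $\mathbf X$.

A local mechanism is $(\alpha,\epsilon)$-RDP exactly when each $K_i$ is. The first three mechanisms of Table 1 are both local and additive. We study two quantities:

- $P^\star(n,\alpha,\epsilon)$, the infimum of $P_e$ over local $(\alpha,\epsilon)$-RDP mechanisms and all decoders;
- $P^\star_{\rm lin}(n,\alpha,\epsilon)$, the infimum of $P_e(\phi_{\rm lin},\mathcal K)$ over additive $(\alpha,\epsilon)$-RDP mechanisms.

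Throughout, we set
$$t=n^{3/2}e^{-\epsilon/2},\qquad\beta=1-\frac1\alpha,\qquad c_\alpha=M_\beta\big(U(1-U)\big),\qquad\kappa_\alpha=2\sqrt{c_\alpha}.$$
Thus $c_1=e^{-2}$. For $\alpha>1$, we have $c_\alpha=B^{1/\beta}$, where
$$B=\int_0^1(u(1-u))^\beta\,du=\frac{\Gamma(1+\beta)^2}{\Gamma(2+2\beta)}.$$
The constant $\kappa_\alpha$ increases continuously from $2/e$ to $\sqrt{2/3}$.

## 3 Accuracy of Ranking Recovery

In Section 3.1, we bound the accuracy of a comparison by the information that an observation carries. In Section 3.2, we introduce the noise distributions that will attain our bounds.

### 3.1 A Lower Bound for Every Decoder

Let $(X,Z)$ and $(X',Z')$ be independent with law $P$, where $X\in[0,1]$ and $Z$ takes values in any measurable space. Let $d(P)$ be the smallest probability of error in deciding whether $X>X'$ from $(Z,Z')$.

**Theorem 3.1.** *For every $\alpha\in[1,\infty]$ and every probability measure $Q$ on the space of $Z$,*
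$$d(P)\ge2c_\alpha\exp\big(-D_\alpha(P\,\|\,\mathrm{Leb}\times Q)\big).$$

*Proof.* Call the divergence $D$. We may assume that it is finite. Let $L=dP/d(\mathrm{Leb}\times Q)$. Let $\omega(z,z')$ be the probability that the optimal rule declares $X>X'$, with ties broken by a fair coin. Then $\omega(z,z')+\omega(z',z)=1$. Define
$$V(x,z)=\int_x^1L(x',z)\,dx',\qquad\nu_x(dz)=V(x,z)Q(dz),\qquad R(x,z)=\int\omega(z,z')\,\nu_x(dz').$$
Inside expectations, $L,V,R$ are evaluated at $(X,Z)$. By symmetry, $d(P)=2\mathbb ER$.

For each $z$, the integral of $L(\cdot,z)$ over $\{x:V(x,z)\le v\}$ is at most $v$. Hence $\Pr(V\le v)\le v$, so $V$ stochastically dominates $U$.

Fix $x$ and $s>0$, and let $\mathcal A=\{z:R(x,z)<s\}$. The integral of $\omega$ over $\mathcal A^2$ with respect to $\nu_x\times\nu_x$ is $\nu_x(\mathcal A)^2/2$. Therefore
$$\int(s-R)_+\,d\nu_x\le s\,\nu_x(\mathcal A)-\frac{\nu_x(\mathcal A)^2}2\le\frac{s^2}2=\int_0^\infty(s-r)_+\,dr.$$
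Every continuous convex function $\psi$ on $[0,\infty)$ that decreases to zero is a nonnegative mixture of the functions $(s-\cdot)_+$. Mixing over $s$ and integrating over $x$ gives
$$\mathbb E\left[\frac{\psi(R)V}L\right]\le\int_0^\infty\psi(r)\,dr.\tag{2}$$

*Case $\alpha=1$.* Take $\psi(r)=e^{-r/w}$ with $w=e^{-2-D}$. Jensen's inequality and (2) give $-\mathbb ER/w+\mathbb E\ln V-D\le\ln w$. Since $\mathbb E\ln V\ge-1$, we get $\mathbb ER\ge w=c_1e^{-D}$.

*Case $\alpha>1$.* For $u\in[0,1]$, let
$$\rho(u)=\int_0^us^\beta(1-s)^{\beta-1}\,ds,\qquad\text{so that}\qquad\mathbb E\rho(U)=\int_0^1(1-u)\rho'(u)\,du=B.$$
Put $w=c_\alpha e^{-D}/B$. Define $\psi(w\rho(u))=1-u$, and set $\psi=0$ beyond $w\rho(1)$. Its slope at $w\rho(u)$ is $-u^{-\beta}(1-u)^{1-\beta}/w$, which increases with $u$. Thus $\psi$ is convex, and its integral is $wB$.

Let $S=1-\psi(R)$, so that $R\ge w\rho(S)$. By Hölder's inequality and (2),
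$$\mathbb E\big[((1-S)V)^\beta\big]\le\left(\mathbb E\left[\frac{\psi(R)V}L\right]M_{\alpha-1}(L)\right)^\beta\le(wBe^D)^\beta=B.\tag{3}$$
The function $k(v)=\min_{s\in[0,1]}\{\rho(s)+((1-s)v)^\beta/\beta\}$ is non-decreasing. The derivative in $s$ of the expression in braces is $(1-s)^{\beta-1}(s^\beta-v^\beta)$. So for $v\le1$ the minimum is at $s=v$, and
$$\mathbb E\rho(S)+\frac1\beta\mathbb E\big[((1-S)V)^\beta\big]\ge\mathbb Ek(V)\ge\mathbb Ek(U)=B+\frac B\beta.$$
With (3), this gives $\mathbb E\rho(S)\ge B$. Hence $\mathbb ER\ge wB=c_\alpha e^{-D}$. □

### 3.2 Error Analysis for Two Noise Distributions

For $\alpha>1$, define the bounded random variable
$$T=\int_{1/2}^U(u(1-u))^{-1/\alpha}\,du.$$
It is uniform for $\alpha=\infty$, and has density $\frac12\cos z$ on $[-\pi/2,\pi/2]$ for $\alpha=2$. In general, its density at its $u$-quantile is $(u(1-u))^{1/\alpha}$. If $T'$ is an independent copy, a change of variables gives
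$$\mathbb E|T-T'|=2\int F_T(1-F_T)=2B,\qquad D_\alpha(T\|\mathrm{Leb})=\ln\frac{c_\alpha}B.\tag{4}$$

*Remark 3.2.* The constant in Theorem 3.1 is the best possible. Take $X$ uniform, $Z=X+wT$, and $Q$ uniform on the range of $Z$. Then $d(P)\le2wB$ and $e^D=(1+O(w))c_\alpha/(wB)$, and we let $w\to0$. For $\alpha=1$, use $D_1\le D_{\alpha'}$ and let $\alpha'\downarrow1$.

Fix $\tau>0$. Our noise is drawn from a *background* density $b$ with probability $\delta$, and otherwise equals a variable $N_0$. There are two versions.

- **Tailed noise.** Let $\lambda=2\ell+4\tau$, $N_0=wT$ and $b(z)=\lambda^{-1}\exp(-(|z|-\ell-\tau)_+/\tau)$. The decoder is $\phi_{\rm lin}$.
- **Periodic noise.** Let $p=\ell+2\tau$ and $\lambda=pe^\tau$. Let $J$ be an independent integer variable with $\Pr(J=j)\propto e^{-\tau|j|}$. Set $N_0=wT+pJ$, and let $b$ be the density of $p(U-\frac12+J)$. The decoder reduces each entry modulo $p$ into $[-\tau,\ell+\tau)$ and then sorts.

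Given a parameter $v>0$, we choose
$$w=\frac t{Bn^2}\sqrt{\frac{\lambda c_\alpha}v},\qquad\delta=\frac tn\sqrt{\lambda c_\alpha v},\qquad\mu=\kappa_\alpha t\sqrt{\lambda v}.\tag{5}$$
The next result is proved in Appendix B.

**Proposition 3.3.** *Let $\alpha>1$, and let $t/n$ be smaller than a suitable positive constant depending only on $(\alpha,\tau,\ell,v)$. Add i.i.d. tailed or periodic noise to the entries of $\mathbf X$, and use the corresponding decoder.*

1. *The mechanism is $(\alpha,\epsilon)$-RDP.*
2. *If $\mathbf X$ is exchangeable and $X_1-X_2$ has a density bounded by $v$, then $P_e\le\mu$.*
3. *If the $X_i$ are i.i.d. with a bounded density $f$ and $v=\|f\|_2^2$, then $P_e\le1-e^{-\mu}+O(t^2/n)$.*

## 4 Privacy and Utility Trade-off

We now show that these constructions are asymptotically optimal. Section 4.1 treats local mechanisms, and Section 4.2 treats additive ones.

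### 4.1 Local Mechanisms

**Theorem 4.1.** *For every $\alpha\in[1,\infty]$ and every continuous $F$,*
$$\lim_{n\to\infty}\ \sup_{\epsilon\ge0}\left|\frac{P^\star(n,\alpha,\epsilon)}{1-\exp(-\kappa_\alpha n^{3/2}e^{-\epsilon/2})}-1\right|=0.$$
*The upper bound is attained with identical kernels and the linear decoder.*

The converse uses three lemmas, proved in Appendices C–E. In all three, the data are uniform on $[0,1]$. The first says that comparison errors and distant errors cannot both be rare.

**Lemma 4.2.** *Let $P$ be the law of $(X,Z)$, where $Z\sim K(X)$ and $K$ is $(\alpha,\epsilon)$-RDP. Let $m$ be a real function of $Z$, let $\mathcal S$ be a set of outputs, and let $0<\tau<1/4$. Suppose that the event $G\subseteq\{Z\in\mathcal S,\ |X-m(Z)|\le\tau\}$ has probability $1-\theta>0$. Then*
$$d\big(P(\cdot\mid G)\big)\,\Pr\big(Z\in\mathcal S,\ |X-m(Z)|>\tau\big)\ge2c_\alpha(1-4\tau)\exp\left(-\frac{\epsilon+h(\theta)}{1-\theta}\right).$$

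For the other two lemmas, fix $\bar t>0$ and $0<\tau<1/8$, and assume that $t\le\bar t$. Implied constants and the meaning of "large $n$" depend only on $(\bar t,\tau)$. The second lemma says that a useful mechanism locates most values within a small fraction of the typical spacing.

**Lemma 4.3.** *Suppose that a local mechanism has a decoder with $P_e\le1-e^{-t}$, and that $n$ is large. Then there are estimators $m_i(Y_i)\in[0,1]$ and a partition of $[0,1]$ into intervals (cells) of length at most $\tau/n$ with the following property.*

*Let $C_i(y)$ be the cell containing $m_i(y)$. Call an output $y$ of user $i$* sharp *if $\Pr(X_i\in C_i(y)\mid Y_i=y)\ge1-\tau$, and let $G_i=\{Y_i\text{ is sharp},\ X_i\in C_i(Y_i)\}$. Then*
$$\theta:=\frac1n\sum_i\Pr(G_i^c)=O\left(\frac t{\sqrt n}\right),\qquad\sum_i\mathbb E\big[|X_i-m_i(Y_i)|;G_i\big]=O\left(\frac t{\sqrt n}\right).$$

With these objects, we measure the two kinds of error by
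$$\begin{aligned}\delta_i&=\mathbb 1_{\{Y_i\text{ sharp}\}}\Pr\big(|X_i-m_i(Y_i)|>\tau\mid Y_i\big),\\ e_{ij}&=\min\big\{\Pr(G_i,G_j,X_i<X_j\mid Y_i,Y_j),\ \Pr(G_i,G_j,X_i>X_j\mid Y_i,Y_j)\big\}.\end{aligned}$$
For $i=j$, the second user is replaced by an independent copy of user $i$. Put $\Delta=\sum_i\mathbb E\delta_i$ and $d_{ij}=\mathbb Ee_{ij}$. The third lemma turns these expected counts into a probability.

**Lemma 4.4.** *In the setting of Lemma 4.3, suppose that $\Delta+\sum_{i<j}d_{ij}\ge(1-5\tau)\kappa_\alpha t$. Then, for large $n$, every decoder has $P_e\ge1-e^{-\kappa_\alpha t}-20\tau\kappa_\alpha t$.*

*Proof of Theorem 4.1.* The variables $F(X_i)$ are uniform and almost surely have the same ranking as the $X_i$. Composing kernels with $F$ or its quantile function preserves privacy. We may therefore take $\ell=1$ and uniform data.

For fixed $n$, the quantity $P^\star$ is non-decreasing in $t$ and at most one. Also, $1-e^{-\kappa_\alpha\bar t}\to1$ as $\bar t\to\infty$. So it is enough to treat $t\le\bar t$ for each fixed $\bar t$. In this range $\kappa_\alpha t\le(1+\bar t)(1-e^{-\kappa_\alpha t})$, and it suffices to prove that, uniformly,
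$$P^\star=1-e^{-\kappa_\alpha t}+o(t).$$

*Upper bound.* For $\alpha>1$, use the periodic noise with $v=1$. Let each user perform the reduction modulo $p$. This preserves privacy, and the collector only has to sort. Proposition 3.3 gives
$$P^\star\le1-\exp\left(-\kappa_\alpha t\sqrt{(1+2\tau)e^\tau}\right)+O(t^2/n).$$
Let $n\to\infty$ and then $\tau\to0$. For $\alpha=1$, use a mechanism of order $\alpha'>1$, which is also $(1,\epsilon)$-RDP, and finally let $\alpha'\downarrow1$.

*Lower bound.* Take a local $(\alpha,\epsilon)$-RDP mechanism and a decoder. Since $\kappa_\alpha<1$, we may assume that $P_e\le1-e^{-t}$, so Lemma 4.3 applies.

Let $I$ be an independent uniform index, and put $X=X_I$ and $Z=(I,Y_I)$. The kernel from $X$ to $Z$ is $(\alpha,\epsilon)$-RDP. Apply Lemma 4.2 with $m(Z)=m_I(Y_I)$, with $\mathcal S$ the set of sharp outputs, and with $G=G_I$. The two factors on its left side are
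$$\frac{\sum_{i,j}d_{ij}}{n^2(1-\theta)^2}\qquad\text{and}\qquad\frac\Delta n.$$
Since $\epsilon=3\ln n+2\ln(1/t)$ and $\theta=O(t/\sqrt n)$, we have $\theta(1+\epsilon)\to0$ uniformly. Hence
$$\Delta\sum_{i,j}d_{ij}\ge2c_\alpha(1-4\tau-o(1))\,t^2.$$
The arithmetic–geometric mean inequality now gives
$$\Delta+\frac12\sum_{i,j}d_{ij}\ge\kappa_\alpha t\sqrt{1-4\tau-o(1)}.\tag{6}$$

It remains to remove the diagonal terms. Compare two independent copies of user $i$ by their estimates $m_i$ and $m_i'$. An error implies $|X_i-X_i'|\le2\max\{|X_i-m_i|,|X_i'-m_i'|\}$. Each value is uniform and independent of the other copy, so
$$d_{ii}\le8\,\mathbb E\big[|X_i-m_i(Y_i)|;G_i\big].\tag{7}$$
By Lemma 4.3, $\sum_id_{ii}=o(t)$. Thus (6) implies the hypothesis of Lemma 4.4 for large $n$. Applying that lemma and letting $\tau\to0$ completes the proof. □

*Remark 4.5.* For a fixed target $\eta\in(0,1)$, Theorem 4.1 shows that the privacy budget needed for $P_e\le\eta$ is
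$$\epsilon=3\ln n+2\ln\frac{\kappa_\alpha}{-\ln(1-\eta)}+o(1).$$
In comparison, the Laplace term in Table 1 is small only when $\epsilon\gg n^2$. Relaxing $\epsilon$-DP all the way to Kullback–Leibler DP saves only $\ln(e^2/6)\approx0.21$.

The order of the error is the same for every $n$ (proof in Appendix F).

**Corollary 4.6.** *There is an absolute constant $C$ such that, for all $n\ge2$, $\alpha\in[1,\infty]$ and $\epsilon\ge0$,*
$$C^{-1}\min\{1,t\}\le P^\star(n,\alpha,\epsilon)\le C\min\{1,t\}.$$

### 4.2 Additive Mechanisms with the Linear Decoder

Additive noise with dependent entries is not a local mechanism, so it needs a separate converse. The next theorem is proved in Appendix G.

**Theorem 4.7.** *Let the $X_i$ be i.i.d. with a bounded density $f$ on $[0,\ell]$, and fix $\alpha\in[1,\infty]$. Let $n\to\infty$ and $t\to0$. If $\alpha=1$, assume also that $\epsilon t\to0$. Then*
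$$P^\star_{\rm lin}(n,\alpha,\epsilon)=(1+o(1))\sqrt{2\ell}\,\|f\|_2\,\kappa_\alpha\,n^{3/2}e^{-\epsilon/2}.$$
*The upper bound is attained with i.i.d. noise.*

**Example 4.8.** For uniform data, $\sqrt\ell\,\|f\|_2=1$. In the regime of Theorem 4.7, every additive mechanism with the linear decoder therefore has $P_e\ge(\sqrt2-o(1))\kappa_\alpha t$. By Theorem 3.3 of Jeong et al. (2022), this bound holds for every decoder if the noise is $\ell_p$-spherically non-increasing with $p\ge1$. The periodic noise is additive and achieves $(1+o(1))\kappa_\alpha t$. Hence the best additive mechanisms lie outside that class, and the linear decoder is not optimal for them.

## 5 Conclusions

We determined the asymptotically optimal error probability of locally private ranking recovery, for every Rényi order and uniformly in the privacy budget. We also found the optimal small-error trade-off for additive noise with the linear decoder. In both cases, the optimal construction divides its errors equally between exchanges of nearby values and distant reports.

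Our converses assume i.i.d. data, and the mechanism attaining Theorem 4.1 uses $F$, whereas Proposition 3.3 needs only $\ell$ and a bound $v$. We leave open: (i) the exact constant for fixed $n$; (ii) dependent additive noise with an unrestricted decoder; and (iii) interactive local protocols.

## A Two Auxiliary Lemmas

The first lemma is a special case of Theorem 1 of Arratia et al. (1989).

**Lemma A.1.** *Let $\xi_a$ be Bernoulli variables indexed by nonempty subsets $a$ of $\{1,\dots,n\}$. Suppose that each $\xi_a$ is independent of the family $\{\xi_b:b\cap a=\emptyset\}$. Then $W=\sum_a\xi_a$ satisfies*
$$\big|\Pr(W=0)-e^{-\mathbb EW}\big|\le\sum_a\sum_{b:\,b\cap a\ne\emptyset}\mathbb E\xi_a\,\mathbb E\xi_b+\sum_a\sum_{b\ne a:\,b\cap a\ne\emptyset}\mathbb E[\xi_a\xi_b].$$

**Lemma A.2.** *Let $P,\bar P$ be probability measures with $D_\alpha(P\|\bar P)\le\epsilon$, and let $P(G)=1-\theta>0$. Then*
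$$D_\alpha\big(P(\cdot\mid G)\,\|\,\bar P\big)\le\frac{\epsilon+h(\theta)}{1-\theta}.$$
*For $\alpha>1$, the left side is also at most $\epsilon-\beta^{-1}\ln(1-\theta)$.*

*Proof.* We may assume that $\theta>0$. Let $L=dP/d\bar P$ and $s=\alpha-1$. The left side equals $\ln M_s(L\mid G)-\ln(1-\theta)$. By concavity of the logarithm,
$$\epsilon\ge\ln M_s(L)\ge(1-\theta)\ln M_s(L\mid G)+\theta\ln M_s(L\mid G^c).$$
This also holds for $s=0$ and $s=\infty$. Since $\mathbb E_P[1/L]\le1$, we have $M_s(L\mid G^c)\ge M_{-1}(L\mid G^c)\ge\theta$. Rearranging gives the first bound. The second follows from $M_s(L\mid G)\le(1-\theta)^{-1/s}M_s(L)$. □

## B Proof of Proposition 3.3

Take $t/n$ small enough that $\delta<1$, $|wT|<\tau$ and
$$\ln\frac{\lambda c_\alpha}{Bw}\ge\max\{\ell/\tau,\tau\}.$$
By (5), the left side of this inequality equals $\epsilon+\ln\delta$.

*Part 1.* Let $|u|\le\ell$ and $b_u=b(\cdot-u)$. The law of $N+u$ dominates $\delta b_u$. By (1) and quasi-convexity,
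$$D_\alpha(N\|N+u)\le-\ln\delta+\max\{D_\alpha(N_0\|b_u),\,D_\alpha(b\|b_u)\}.$$
For the tailed noise, $b_u=1/\lambda$ on $[-\tau,\tau]$, and $b\le e^{\ell/\tau}b_u$ everywhere. For the periodic noise, $b\le e^\tau b_u$ and $D_\alpha(N_0\|b)=\ln p+D_\alpha(wT\|\mathrm{Leb})$. In both cases, (4) shows that the maximum is at most $\ln(\lambda c_\alpha/(Bw))=\epsilon+\ln\delta$.

*Part 2.* Draw $T_1,\dots,T_n$ independently of the choices between $N_0$ and the background. If nobody uses the background, the decoder sorts the values $X_i+wT_i$. A pair is inverted only if $X_i-X_j$ lies between $0$ and $w(T_j-T_i)$. By (4), this has probability at most $2vwB$. The expected number of inversions is thus at most $n^2vwB=\mu/2$. Since $n\delta=\mu/2$, a union bound gives $P_e\le\mu$.

*Part 3.* By Cauchy–Schwarz, the density of $X_1-X_2$ is at most $\|f\|_2^2$. Since $f$ and $T$ are bounded, each inversion has probability $O(w)$. Two inversions sharing one index have joint probability $O(w^2)$, as is seen by conditioning on the shared value and on all the $T_i$. By Lemma A.1, there is no inversion with probability at least $e^{-\mu/2}-O(n^3w^2)$.

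Independently, nobody uses the background with probability $(1-\delta)^n\ge e^{-\mu/2}-n\delta^2$. Both remainders are $O(t^2/n)$. □

## C Proof of Lemma 4.2

For $x\in[0,1]$, let $\mathcal A_x=\{x'\in[0,1]:|x'-x|>2\tau\}$. This set has length at least $1-4\tau$.

Draw $X$ uniformly from $[0,1]$, and then $X'$ uniformly from $\mathcal A_X$. Consider the two laws of $(X,X',Z)$ obtained from $Z\sim K(X)$ and from $Z\sim K(X')$. By privacy, the divergence of the first from the second is at most $\epsilon$. Discarding $X'$ gives $D_\alpha(P\|\bar P)\le\epsilon$, where $\bar P$ is the law of $(X,Z)$ in the second experiment.

Let $\delta=\Pr(Z\in\mathcal S,\ |X-m(Z)|>\tau)$, and let $Q_0$ be the measure of mass $\delta$ given by
$$Q_0(\cdot)=\Pr\big(Z\in\cdot\cap\mathcal S,\ |X-m(Z)|>\tau\big).$$
If $(x,z)\in G$ and $x'\in\mathcal A_x$, then $z\in\mathcal S$ and $|x'-m(z)|>\tau$. So, on the section $\{z:(x,z)\in G\}$, we have $Q_0\ge\int_{\mathcal A_x}K(x')\,dx'$. It follows that
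$$\mathrm{Leb}\times Q_0\ge(1-4\tau)\bar P\quad\text{on }G.$$
In particular $\delta>0$, because $P\ll\bar P$. By (1) and Lemma A.2,
$$D_\alpha\big(P(\cdot\mid G)\,\|\,\mathrm{Leb}\times(Q_0/\delta)\big)\le\frac{\epsilon+h(\theta)}{1-\theta}+\ln\frac\delta{1-4\tau}.$$
Theorem 3.1 now gives the result. □

## D Proof of Lemma 4.3

### D.1 A Bound for One Partition

Take a partition of $[0,1]$ into intervals with lengths in $[1/(4\sqrt n),s]$. For an interval $J$ of the partition, let $\tilde m_i(y,J)\in J$ be a median of $X_i$ given $Y_i=y$ and $X_i\in J$. Choose it arbitrarily in $J$ if the latter event has posterior probability zero. Let $J_i$ be the interval containing $X_i$. We claim that
$$\sum_i\mathbb E|X_i-\tilde m_i(Y_i,J_i)|=O(ts).\tag{8}$$

Put $a_i=\mathbb E[\,|X_i-\tilde m_i(Y_i,J_i)|\mid J_i\,]/|J_i|\in[0,1]$. Reveal all the $J_i$ to the decoder. Conditionally on them, the pairs $(X_i,Y_i)$ are independent and $X_i$ is uniform on $J_i$.

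If $J_i=J_j$, comparing users $i$ and $j$ has error probability at least $a_i$. To see this, reveal $X_j$ as well, and let $\Phi$ be the posterior distribution function of $X_i$. Given $Y_i$, the optimal error is $|J_i|^{-1}\int_{J_i}\min\{\Phi,1-\Phi\}$. This integral is the posterior mean absolute deviation from the median.

In each interval with at least two users, order the users by decreasing $a_i$ and pair them consecutively. The larger members of the pairs carry at least one third of the sum of the $a_i$ in that interval. The pairs are independent, so their optimal success probabilities multiply. Therefore
$$1-P_e\le\mathbb Ee^{-(H-H_0)}\le\mathbb Ee^{-H}+\mathbb EH_0,$$
where $H=\frac13\sum_ia_i$ and $H_0$ is the contribution of users who are alone in their intervals.

We have $\mathbb EH_0\le\zeta\,\mathbb EH$, where $\zeta=(1-1/(4\sqrt n))^{n-1}$. The $a_i$ are independent, and $e^{-x}\le1-x/2$ on $[0,1]$. Hence
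$$e^{-\bar t}\le1-P_e\le e^{-\mathbb EH/2}+\zeta\,\mathbb EH.$$
For large $n$ we have $n\zeta\le e^{-\bar t}/8$. Since $\mathbb EH\le n$, it follows that $e^{-\mathbb EH/2}\ge e^{-\bar t}/2$. Using $1-e^{-x}\ge xe^{-x}$, we obtain
$$t\ge P_e\ge\tfrac12\mathbb EH\,e^{-\mathbb EH/2}-\zeta\,\mathbb EH\ge\tfrac18e^{-\bar t}\,\mathbb EH.$$
The left side of (8) is at most $3s\,\mathbb EH$, which proves the claim.

### D.2 Refining the Partition

Apply (8) to the one-interval partition. This gives estimators $m_i^0(Y_i)$ with $\sum_i\mathbb E|X_i-m_i^0(Y_i)|=O(t)$.

Let $k=\lceil\sqrt n\rceil$. Form a coarse partition with cut points $(j+U/2)/k$, $j=1,\dots,k-1$, where $U$ is independent of everything else. Its intervals have lengths in $[1/(2k),3/(2k)]$. Two points at distance $r$ are separated with probability at most $2kr$. We can therefore fix the shift so that
$$\sum_i\Pr\big(m_i^0(Y_i)\notin J_i\big)=O(t\sqrt n).$$
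Applying (8) to this coarse partition gives
$$\sum_i\mathbb E|X_i-\tilde m_i(Y_i,J_i)|=O(t/\sqrt n).\tag{9}$$

Refine the coarse partition by a uniformly shifted grid of spacing $\tau/n$. The grid separates points at distance $r$ with probability at most $nr/\tau$. By (9), we can fix its shift so that the probabilities of separating $X_i$ from $\tilde m_i(Y_i,J_i)$ sum to $O(t\sqrt n)$. The intervals of this refinement are our cells.

Let $m_i(y)=\tilde m_i(y,J)$, where $J$ is the coarse interval containing $m_i^0(y)$. The two separation bounds give
$$\sum_i\Pr(X_i\notin C_i(Y_i))=O(t\sqrt n).$$
By Markov's inequality, $\Pr(Y_i\text{ is not sharp})\le\Pr(X_i\notin C_i(Y_i))/\tau$. This proves the bound on $\theta$. On $G_i$ we have $m_i(Y_i)=\tilde m_i(Y_i,J_i)$, so the second bound follows from (9). □

## E Proof of Lemma 4.4

Write $m_i=m_i(Y_i)$ and $C_i=C_i(Y_i)$, and call user $i$ sharp if $Y_i$ is sharp. We have $\delta_i\le\tau$ and $e_{ij}\le1/2$. Moreover, $e_{ij}=0$ unless both users are sharp and $C_i=C_j$. For each cell $J$,
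$$\Pr(k\text{ is sharp},\ C_k=J)\le\frac{\Pr(X_k\in J)}{1-\tau}\le\frac{2\tau}n.\tag{10}$$

### E.1 Two Typical Events

Let $\mathcal E_{ij}$ be the event that no sharp user $k\notin\{i,j\}$ has $C_k=C_i$. By (10), $\Pr(\mathcal E_{ij}^c\mid Y_i,Y_j)\le2\tau$.

Let $\mathcal E_i$ be the event that every subinterval of $[0,1]$ of length $\tau/2$ contains $C_k$ for some sharp user $k\ne i$. This event is independent of $Y_i$.

With probability tending to one, every subinterval of length $\tau/4$ contains at least $n\tau/8$ data points, by the Glivenko–Cantelli theorem. The number of events $G_k$ that fail has mean $O(\sqrt n)$, so it is below $n\tau/8-1$ with probability tending to one. When both statements hold, the middle half of any interval of length $\tau/2$ contains some $X_k$, $k\ne i$, for which $G_k$ holds. For $n>8$, the whole interval then contains $C_k$. Thus $\Pr(\mathcal E_i^c)\le2\tau$ for all $i$ when $n$ is large.

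### E.2 The Posterior Probability of Any Ranking

We claim that, for $0\le q\le(1-\tau)^2$, every ranking has posterior probability at most $\max\{2\tau,\Pi\}$, where
$$\Pi=\prod_i\big(1-q\delta_i\mathbb 1_{\mathcal E_i}\big)\prod_{i<j}\big(1-qe_{ij}\mathbb 1_{\mathcal E_{ij}}\big).$$
All probabilities in this subsection are conditional on $\mathbf Y$. The $X_i$ remain independent.

If the ranking orders two sharp users against the order of their cells, its probability is at most $2\tau$. Suppose that it does not, and list the sharp users in the proposed order as $i_1,\dots,i_k$. Then
$$\Pr(X_{i_1}<\dots<X_{i_k})\le\prod_{r<k}\Pr(X_{i_r}<X_{i_{r+1}}).\tag{11}$$
Indeed, $\Pr(X_{i_1}<\dots<X_{i_{r-1}}<x)$ is non-decreasing in $x$, and $\Pr(x<X_{i_{r+1}})$ is non-increasing. Evaluated at $x=X_{i_r}$, these functions have nonpositive covariance, so (11) follows by induction.

Write $\delta_i=\delta_i^++\delta_i^-$, according to whether $X_i>m_i+\tau$ or $X_i<m_i-\tau$. Suppose that $\mathcal E_i$ holds and $\delta_i^+>0$. Then $[m_i+\tau/2,m_i+\tau]$ lies in $[0,1]$ and contains the cell of a sharp user. Hence $i$ has a successor $j$ in the list, and $C_j\subseteq[0,m_i+\tau]$. The symmetric statement holds for $\delta_i^-$ and the predecessor of $i$.

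Now let $j$ be the successor of $i$. The three events
$$\{X_i>m_i+\tau,\ X_j\in C_j\},\qquad\{X_i\in C_i,\ X_j<m_j-\tau\},\qquad\{X_i\in C_i,\ X_j\in C_j,\ X_i>X_j\}$$
are disjoint. By the preceding paragraph,
$$\Pr(X_i>X_j)\ge(1-\tau)\delta_i^+\mathbb 1_{\mathcal E_i}+(1-\tau)\delta_j^-\mathbb 1_{\mathcal E_j}+e_{ij}.$$
Insert this in (11), and use $1-a-b-c\le(1-a)(1-b)(1-c)$. For $a,b\in[0,\tau]$, we have $(1-a)(1-b)\le1-(1-\tau)(a+b)$. So the two factors involving $\delta_i^\pm$ have product at most $1-(1-\tau)^2\delta_i\mathbb 1_{\mathcal E_i}$. Finally, if $e_{ij}>0$ and $\mathcal E_{ij}$ holds, then $i$ and $j$ are consecutive in the list. This proves the claim.

Since $1-\max\{2\tau,\Pi\}\ge(1-2\tau)(1-\Pi)$, averaging over $\mathbf Y$ gives
$$P_e\ge(1-2\tau)(1-\mathbb E\Pi).\tag{12}$$

### E.3 Poisson Approximation

Given $\mathbf Y$, draw independent Bernoulli variables $\xi_i$ with means $q\delta_i$, and $\xi_{ij}$, $i<j$, with means $qe_{ij}$. Let $W$ be their sum. Since $(1-\tau)^2(1-5\tau)\ge1-7\tau$, the hypothesis allows us to choose a constant $q\le(1-\tau)^2$ such that
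$$\mathbb EW=\mu:=(1-7\tau)\kappa_\alpha t.$$
Let $a$ range over single indices and pairs. By Section E.1,
$$1-\mathbb E\Pi=\Pr\Big(\sum_a\xi_a\mathbb 1_{\mathcal E_a}\ge1\Big)\ge\Pr(W\ge1)-\sum_a\mathbb E[\xi_a;\mathcal E_a^c]\ge\Pr(W\ge1)-2\tau\mu.$$

The $\xi_a$ satisfy the independence assumption of Lemma A.1. Condition on $\xi_a$ and $(Y_i)_{i\in a}$, and sum the means of the $\xi_b$ over $b\ne a$ with $b\cap a\ne\emptyset$. Single indices contribute at most $2\tau$. By (10), pairs contribute at most $2\tau$. Since also $\mathbb E\xi_a\le\tau$, the two sums in Lemma A.1 are at most $5\tau\mu$ and $4\tau\mu$. With (12), this gives
$$P_e\ge(1-2\tau)(1-e^{-\mu}-11\tau\mu)\ge1-e^{-\kappa_\alpha t}-20\tau\kappa_\alpha t.\qquad□$$

## F Proof of Corollary 4.6

We may again take uniform data. Since $P^\star$ is non-decreasing in $\alpha$, it suffices to prove the upper bound for $\alpha=\infty$ and the lower bound for $\alpha=1$. Parts 1 and 2 of Proposition 3.3 give the upper bound when $t$ is below an absolute constant. Otherwise we use $P^\star\le1$.

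Theorem 4.1 gives the lower bound for all $n\ge n_0$, where $n_0$ is absolute. For $n<n_0$, it suffices to bound $P^\star$ below by a constant times $e^{-\epsilon/2}$.

Let $m(Y_1)$ be a posterior median of $X_1$, and let $a=\mathbb E|X_1-m(Y_1)|$. As in Section D.1, comparing users 1 and 2 shows that $P_e\ge a$. We may assume that $a\le e^{-\epsilon/2}/16$.

Apply Lemma 4.2 with $\tau=1/8$, with $\mathcal S$ the whole output space, and with $G=\{|X_1-m(Y_1)|\le1/8\}$. Then $\theta\le8a\le1/2$. The argument for (7) gives $d(P(\cdot\mid G))\le8a/(1-\theta)^2\le32a$. Hence
$$256a^2\ge e^{-2}\exp\big(-(\epsilon+1)(1+2\theta)\big)\ge e^{-\epsilon-5},$$
where we used $2\theta(\epsilon+1)\le(\epsilon+1)e^{-\epsilon/2}\le2$. □

## G Proof of Theorem 4.7

Put $v=\|f\|_2^2$. For the upper bound, apply Proposition 3.3 to the tailed noise and let $\tau\to0$. For $\alpha=1$, use orders $\alpha'\downarrow1$ as before.

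For the converse, fix a small $\tau>0$ and an additive $(\alpha,\epsilon)$-RDP mechanism. We may assume that $P_e=O(t)$.

### G.1 The Error for a Fixed Noise Vector

Let $p(\mathbf z)=\Pr(\pi_{\mathbf X+\mathbf z}\ne\pi_{\mathbf X})$, so that $P_e=\mathbb Ep(\mathbf N)$. Define
$$S(\mathbf z)=\sum_{i<j}|z_i-z_j|,\qquad G=\{\mathbf z:S(\mathbf z)\le\tau\}.$$
On $G$, any two entries differ by at most $\tau/(n-1)$.

The density of $X_1-X_2$ is continuous and equals $v$ at zero. So, uniformly on $G$, the pair $\{i,j\}$ is inverted with probability at least $(v-o(1))|z_i-z_j|$. Two distinct pairs $\{i,j\}$ and $\{k,l\}$ are both inverted with probability at most $\|f\|_\infty^2|z_i-z_j||z_k-z_l|$. For large $n$, Bonferroni's inequality gives
$$p(\mathbf z)\ge v_\tau S(\mathbf z)\quad\text{on }G,\qquad v_\tau:=v-\tau\|f\|_\infty^2>0.$$

For fixed $\mathbf x$, the vectors $\mathbf z$ that preserve its ranking form a convex set containing zero. Thus $p(s\mathbf z)$ is non-decreasing in $s\ge0$, and $p\ge v_\tau\tau$ outside $G$. Consequently, $\theta:=\Pr(\mathbf N\notin G)=O(t)$.

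Let $\mathcal J_i$ be the set of $\mathbf z$ whose entries other than $z_i$ are within $\tau$ of one another, while $z_i$ is more than $\tau$ from each of them. For $n\ge3$, the sets $G,\mathcal J_1,\dots,\mathcal J_n$ are disjoint.

On $\mathcal J_i$, the entry $z_i$ lies above all the others or below all of them. In the first case, correct recovery requires that no other data point lie in $(X_i,X_i+\tau)$. This has probability
$$\mathbb E\big[(1-F(X_i+\tau)+F(X_i))^{n-1}\big],$$
which tends to zero because $F(X_i+\tau)>F(X_i)$ almost surely. The second case is symmetric. Writing $\delta_i=\Pr(\mathbf N\in\mathcal J_i)$, we obtain
$$P_e\ge(1-o(1))\Big(v_\tau\,\mathbb E'S(\mathbf N)+\sum_i\delta_i\Big),\tag{13}$$
where $P'$ is the law of $\mathbf N$ given $\mathbf N\in G$, and $\mathbb E'$ is expectation under $P'$.

### G.2 Privacy Forces Each Entry to Spread

Let $A$ be independent and uniform on $\{u:2\tau<|u|\le\ell\}$. Let $\bar P$ be the law obtained by adding $A$ to the $i$-th entry of $\mathbf N$. Privacy and data processing give $D_\alpha(\mathbf N\|\bar P)\le\epsilon$. Lemma A.2 then gives $D_\alpha(P'\|\bar P)\le\epsilon+o(1)$. Here we use its second bound for $\alpha>1$, and its first bound with $\epsilon\theta\to0$ for $\alpha=1$.

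The shifted vector can lie in $G$ only if $\mathbf N\in\mathcal J_i$. In particular, $\delta_i>0$. Let $Q_i$ be the law of the remaining entries $\mathbf N_{-i}$ given $\mathbf N\in\mathcal J_i$. Since $A$ has density at most $1/(2\ell-4\tau)$,
$$\bar P\le\frac{\delta_i}{2\ell-4\tau}\,\mathrm{Leb}\times Q_i\quad\text{on }G.$$
By (1), the density $L=dP'/d(\mathrm{Leb}\times Q_i)$ satisfies
$$M_{\alpha-1}(L)\le\frac{\delta_ie^{\epsilon+o(1)}}{2\ell-4\tau}.$$

Let $q=\int L\,dz_i$, so that $\mathbb E'[1/q]\le1$. Under $P'$, the conditional density of $N_i$ given $\mathbf N_{-i}$ is $L/q$. Let $\Phi_i$ be the corresponding distribution function. The variable $U_i=\Phi_i(N_i)$ is uniform and independent of $q$. By Hölder's inequality (Jensen's inequality if $\alpha=1$),
$$\Gamma_i:=\mathbb E'\int\Phi_i(1-\Phi_i)\,dx\ \ge\ \mathbb E'\left[\frac{U_i(1-U_i)q}L\right]\ \ge\ \frac{M_\beta(U_i(1-U_i)q)}{M_{\alpha-1}(L)}.$$
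The numerator equals $c_\alpha M_\beta(q)\ge c_\alpha M_{-1}(q)\ge c_\alpha$. Hence, uniformly in $i$,
$$\Gamma_i\ge(1-o(1))\frac{c_\alpha(2\ell-4\tau)e^{-\epsilon}}{\delta_i}.\tag{14}$$

### G.3 From Single Entries to Pairs

For a threshold $x$, let $I_i=\mathbb 1_{\{N_i\le x\}}$. We have the identity
$$\sum_{i<j}(I_i-I_j)^2=\frac{(n-1)^2}n\sum_i\Big(I_i-\frac1{n-1}\sum_{j\ne i}I_j\Big)^2.$$
The average over $j\ne i$ is a function of $\mathbf N_{-i}$. So the $i$-th square has expectation at least $\mathbb E'\operatorname{Var}(I_i\mid\mathbf N_{-i})=\mathbb E'[\Phi_i(x)(1-\Phi_i(x))]$. Integrating over $x$ gives
$$\mathbb E'S(\mathbf N)\ge\frac{(n-1)^2}n\sum_i\Gamma_i.$$
Combining this with (13) and (14), we obtain
$$P_e\ge(1-o(1))\sum_i\left(\frac{nv_\tau c_\alpha(2\ell-4\tau)e^{-\epsilon}}{\delta_i}+\delta_i\right)\ge(1-o(1))\,\kappa_\alpha t\sqrt{v_\tau(2\ell-4\tau)}.$$
Letting $\tau\to0$ proves the theorem. □
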